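# Derivative-based Bounds on Sobol' Total Sensitivity Indices from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative based global sensitivity measures (DGSM) are used to bracket the Sobol' total index $S_i^{tot}$ when its direct estimation is expensive. Kucherenko and Song placed $S_i^{tot}$ between two lower and two upper bounds for uniform inputs, and gave analogues for normal inputs. Existing proofs treat the lower and upper bounds by different methods. We obtain all six bounds by substitution in one classical pointwise identity, which has a one-line proof. No Poincaré or Hardy type inequality is quoted, no series or kernel representation is used, and the strict inequalities need no analysis of equality cases. The same computations give the lower bounds in a sharpened form, and show that the upper bounds control the error of fixing an input at its central value. Test functions show that the results are sharp.

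**Keywords:** Global sensitivity analysis; Derivative based global measures; Sobol' sensitivity indices; Completing the square

## 1 Introduction

One aim of global sensitivity analysis is to find the inputs of a model which can be fixed with little effect on the output. The usual criterion is a small total index $S_i^{tot}$ [14, 9]. When derivatives of the model are available, this index can be bounded by averages of derivatives, known as DGSM.

Sobol' and Kucherenko [15] obtained an upper bound, UB1. Kucherenko and Song [12] added a second upper bound UB2, a lower bound LB1, and a family of lower bounds $\gamma(m)$ whose best member is called LB2. Their main result, Theorems 2–5 of [12], is the estimate

$$\max\{LB1,\gamma(m)\}<S_i^{tot}\le\min\{UB1,UB2\},\qquad m>0, \tag{1}$$

for uniform inputs. Theorems 6 and 8 of [12] are its analogues for normal inputs.

In [12] the lower bounds come from the Cauchy–Schwarz inequality. Strictness is argued by excluding the equality cases, which for LB1 means solving a differential equation. The upper bounds rest on two results which are quoted without proof: Wirtinger's inequality (through [15]) and a weighted inequality from [7]. Kucherenko and Iooss [11] noted that the proof of the normal lower bound in [12] assumes a zero mean.

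Other proofs are known for parts of the result. Roustant *et al.* [13] improved $\gamma(m)$ and the normal lower bound by orthogonal projection. The upper bounds are weighted Poincaré inequalities, which follow from spectral theory [8] or from covariance representations [5]. Their most elementary proofs known to us are those of Chen [3], Cacoullos [2] and Klaassen [10]. These write an increment of the function as an integral, apply the Cauchy–Schwarz inequality to it, change the order of integration and evaluate the resulting weight.

Here one step replaces these separate arguments. We write the derivative of a product $qg^2$ as a quadratic expression minus a square, and integrate. Putting the model in the place of $g$ gives LB1 and all the upper bounds. Putting it in the place of $q$ gives the other lower bounds. Strictness is read off from the mean of the function being squared.

The identity itself is classical: it is the completion of the square associated with Legendre and Picone. It is used for Wirtinger's inequality in [7, Chap. VII] and for many related inequalities in [1, 6]. Subtracting the central value of the function is Chen's idea [3]. For UB1 alone our computation is essentially that of [7], and for $\gamma(m)$ and the normal lower bound it is equivalent to the projection in [13]. Our contribution is the reduction of the whole result to this one identity, together with a shorter proof and a sharp form of the strict bound LB1.

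Section 2 fixes the notation. Section 3 contains the identity and the proof of (1), and Section 4 treats normal inputs. Test cases are given in Section 5 and conclusions in Section 6.

## 2 Sobol' total sensitivity indices

Let $f$ be a square integrable function of $d$ independent inputs, with variance $D>0$. Fix $i$, write $x=x_i$, and let $\mathbf z$ collect the other inputs. A prime denotes $\partial/\partial x$. We write $\bar h(\mathbf z)$ for the mean of $h$ over $x$, and $\int h$ for its mean over all inputs. Put

$$u=f-\bar f,\qquad D_i^{tot}=\int u^2,\qquad S_i^{tot}=D_i^{tot}/D .$$

This is the usual total index, because averaging over $x$ removes exactly those ANOVA terms which involve $x$. Clearly $\bar u=0$ and $u'=f'$.

For any square integrable $h$,

$$\int h^2=\int (h-\bar h)^2+\int \bar h^{\,2}, \tag{2}$$

since the cross term has zero mean in $x$. For uniform inputs, the lower bounds discard the first term on the right and the upper bounds discard the second.

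## 3 DGSM bounds for uniformly distributed variables

Let the inputs be uniform on $H^d=[0,1]^d$, and let $f$ be continuously differentiable there. The measures used in [12] are

$$\nu_i=\int f'^2,\qquad w_i^{(m)}=\int x^m f',\qquad \varsigma_i=\frac12\int x(1-x)f'^2 .$$

**Lemma.** *Let $g$ and $q$ be differentiable functions of $x$. Wherever $p>0$,*

$$p\,g'^2+\Big(q'+\frac{q^2}{p}\Big)g^2=(qg^2)'+\frac{(pg'-qg)^2}{p}. \tag{3}$$

*Proof.* Expand the right side. The terms $\pm2qgg'$ cancel. ∎

### 3.1 Lower bounds on $S_i^{tot}$

In this subsection $f$ is assumed to depend on $x$, so that $D_i^{tot}>0$ and $\nu_i>0$. This assumption is implicit in [12]: without it LB1 is undefined and $\gamma(m)=S_i^{tot}=0$.

**Theorem 1.** *Let $\Delta=f(1,\mathbf z)-f(0,\mathbf z)$ and*

$$A=\frac12\int\Delta\,\big[f(1,\mathbf z)+f(0,\mathbf z)-2f\big],\qquad LB1=\frac{A^2}{\nu_iD}.$$

*Then $LB1<S_i^{tot}$. Moreover,*

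$$LB1\le\Big(1-\frac1{\nu_i}\int\Delta^2\Big)S_i^{tot}. \tag{4}$$

*Proof.* With $g=u$, $p=1$ and a constant $q=\lambda$, identity (3) reads

$$f'^2+\lambda^2u^2=\lambda(u^2)'+(f'-\lambda u)^2 .$$

We have $\int(u^2)'=2A$, because

$$u^2(1,\mathbf z)-u^2(0,\mathbf z)=\Delta\,[f(1,\mathbf z)+f(0,\mathbf z)-2\bar f\,].$$

The mean of $f'-\lambda u$ over $x$ is $\Delta$. Integrating with $\lambda=A/D_i^{tot}$ and using (2), we get

$$\nu_i-\frac{A^2}{D_i^{tot}}=\int(f'-\lambda u)^2\ge\int\Delta^2 .$$

This is (4), and it gives $LB1<S_i^{tot}$ unless $\Delta\equiv0$. In that case $LB1=0<S_i^{tot}$. ∎

**Theorem 2.** *For $m>0$ let*

$$B=\frac1{m+1}\Big[\int\big(f(1,\mathbf z)-f\big)-w_i^{(m+1)}\Big],\qquad \gamma(m)=\frac{(2m+1)B^2}{D}.$$

*Then*

$$\gamma(m)\le\frac{m^2}{(m+1)^2}\,S_i^{tot}<S_i^{tot}. \tag{5}$$

*Proof.* Take $q=\lambda u$ and $p=g^2=2x^{m+1}/(m+1)$, so that $gg'=x^m$. Identity (3) reads

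$$x^{2m}+\frac{2\lambda}{m+1}x^{m+1}f'+\lambda^2u^2=\frac{2\lambda}{m+1}(x^{m+1}u)'+(x^m-\lambda u)^2 .$$

We have $\int(x^{m+1}u)'=\int u(1,\mathbf z)=\int(f(1,\mathbf z)-f)$. The mean of $x^m-\lambda u$ over $x$ is $1/(m+1)$. Integrating with $\lambda=B/D_i^{tot}$ and using (2), we get

$$\frac1{2m+1}-\frac{B^2}{D_i^{tot}}=\int(x^m-\lambda u)^2\ge\frac1{(m+1)^2},$$

which rearranges to (5). ∎

In particular $LB2=\gamma(m^*)<S_i^{tot}$ for a maximizer $m^*$ of $\gamma$. The factor $m^2/(m+1)^2$ in (5) was found earlier in [13].

### 3.2 Upper bounds on $S_i^{tot}$

Let $v=f-f(\tfrac12,\mathbf z)$ be the error made by fixing $x$ at the midpoint.

**Theorem 3.** *With $UB1=\nu_i/(\pi^2D)$ and $UB2=\varsigma_i/D$,*

$$S_i^{tot}\le\frac1D\int v^2\le\min\{UB1,UB2\}. \tag{6}$$

*Proof.* Since $v-\bar v=u$, the first inequality follows from (2). For the second, take $g=v$ and either of the pairs

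$$p=\frac1{\pi^2},\quad q=-\frac{\tan\pi x}{\pi};\qquad\qquad p=\frac{x(1-x)}2,\quad q=\frac{p}{x-\frac12}.$$

For the first pair $q'=-1-\tan^2\pi x$, and for the second $q'=-1-p/(x-\frac12)^2$. In both cases $q'+q^2/p=-1$, so (3) gives

$$pf'^2-v^2\ge(qv^2)'\qquad\text{on }(0,\tfrac12)\text{ and }(\tfrac12,1). \tag{7}$$

The product $qv^2$ tends to zero at the ends of both intervals. Indeed, $q(0)=q(1)=0$, while near the midpoint $q=O(|x-\frac12|^{-1})$ and $v=O(|x-\frac12|)$. Integrating (7) over $x$ and then over $\mathbf z$ gives $\int v^2\le\int pf'^2$. The right side is $\nu_i/\pi^2$ for the first pair and $\varsigma_i$ for the second. ∎

This completes the proof of (1).

*Remark.* The proofs remain valid if $f$ is only absolutely continuous in $x$, with $f,f'\in L_2$. The identities then hold almost everywhere. At the midpoint one uses, for almost every $\mathbf z$,

$$v^2\le\big|x-\tfrac12\big|\,\Big|\int_{1/2}^x f'(t,\mathbf z)^2\,dt\Big|=o\big(|x-\tfrac12|\big).$$

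### 3.3 Computational costs

When $\int\Delta^2<\nu_i$, inequality (4) allows $\nu_i$ to be replaced by $\nu_i-\int\Delta^2$ in the denominator of LB1. This needs no further model runs, since LB1 already uses $f(0,\mathbf z)$ and $f(1,\mathbf z)$. The improvement in (5) is an explicit factor and is also free.

## 4 DGSM bounds for normal variables

Let $x$ be normal with mean $\mu_i$, variance $\sigma_i^2>0$ and density $\rho$. Put $y=x-\mu_i$, so that $\sigma_i^2\rho'=-y\rho$. The other inputs may have any distributions. Assume that $f$ is square integrable and continuously differentiable in $x$. With $\int$ still denoting the mean over all inputs, put

$$w_i=\int f',\qquad \nu_i=\int f'^2 .$$

### 4.1 The lower bound on $S_i^{tot}$

**Theorem 4.** *If $f'$ is integrable, then $\sigma_i^2w_i^2/D\le S_i^{tot}$.*

*Proof.* With $g=\sqrt\rho$, $p=1$ and $q=\lambda u$, identity (3) gives

$$\rho\Big(\frac{y^2}{4\sigma_i^4}+\lambda f'+\lambda^2u^2\Big)\ge\lambda(\rho u)' .$$

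For almost every $\mathbf z$, both the left side and $\rho u$ are Lebesgue integrable in $x$. In particular $\rho u\to0$ along some sequences $a_n\to-\infty$ and $b_n\to+\infty$. Integrate over $[a_n,b_n]$, let $n\to\infty$, and average over $\mathbf z$. This gives

$$\frac1{4\sigma_i^2}+\lambda w_i+\lambda^2D_i^{tot}\ge0\qquad\text{for all real }\lambda .$$

Hence the discriminant $w_i^2-D_i^{tot}/\sigma_i^2$ is not positive. ∎

### 4.2 The upper bound on $S_i^{tot}$

**Theorem 5.** *If $\nu_i<\infty$ and $v=f-f(\mu_i,\mathbf z)$, then*

$$S_i^{tot}\le\frac1D\int v^2\le\frac{\sigma_i^2\nu_i}{D}.$$

*Proof.* Take $g=v$, $p=\sigma_i^2\rho$ and $q=p/y$. Then $q'+q^2/p=-\rho$, and (3) gives

$$\rho\,(\sigma_i^2f'^2-v^2)\ge(qv^2)',\qquad y\ne0 .$$

As before, $qv^2\to0$ as $y\to0$. Since $qv^2$ has the sign of $y$, the integral of the right side over $0<|y|<T$ is nonnegative. Letting $T\to\infty$ and averaging over $\mathbf z$ gives $\int v^2\le\sigma_i^2\nu_i$ by monotone convergence. The first inequality follows from (2). ∎

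For $d=1$ these are the classical variance bounds of Cacoullos [2] and Chernoff [4]. The middle term in Theorem 5 appears in Chen's proof [3].

## 5 Test cases

Below, $a$ and $b$ are smooth bounded functions of $\mathbf z$ with $\int a^2>0$.

**Example 1.** For $f=ax+b$ the square discarded in the proof of UB2 vanishes, and $\bar v=0$. Hence $UB2=S_i^{tot}$. In the same way $UB1=S_i^{tot}$ for $f=a\cos\pi x+b$. For a normal input, $f=x+b$ gives equality in Theorems 4 and 5. None of these constants can therefore be improved.

**Example 2.** Let $f=ae^{kx}+b$ with $k\ne0$. Then $f'-ku=\Delta$, so $A=\int uf'=kD_i^{tot}$ and (4) is an equality:

$$LB1=\Big(1-\frac2k\tanh\frac k2\Big)S_i^{tot}.$$

Thus the sharpened bound of Section 3.3 is exact for these functions. Letting $k\to\infty$ shows that LB1 cannot be multiplied by any universal constant greater than one. Similarly, $f=x^m+b$ with $m\ge1$ gives equality in the first part of (5).

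**Example 3.** For the g-function

$$f=\prod_{j=1}^d\frac{|4x_j-2|+a_j}{1+a_j},\qquad a_j\ge0,$$

it was found in [12] that $UB2=4S_i^{tot}$. Here $v$ is proportional to $x-\frac12$ on each half of the interval, so the discarded square vanishes and $UB2=\frac1D\int v^2$. The factor 4 therefore comes entirely from the first inequality in (6). For this function UB2 is exactly the normalized mean square error of fixing $x_i$ at $\frac12$.

## 6 Conclusions

The bounds LB1, LB2, UB1 and UB2 and their two normal analogues all follow by integrating identity (3) for an explicit choice of $g$, $q$ and $p$. The argument is self-contained, and it yields the strict inequalities directly in any dimension. It also shows that LB1 can be sharpened at no extra cost, and that a small upper bound justifies fixing the input at its central value.
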